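# Simulating Value-at-Risk Sensitivities Without Smooth Densities: The Optimal Rate on Average over the Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathwise derivatives estimate the sensitivities of conditional value at risk (CVaR) at the rate $n^{-1/2}$. For value at risk (VaR), the general-purpose estimators are slower and require smooth densities. We show that, on average over the parameters, a large number of parameters can replace this smoothness. Let the loss depend on $d\ge4$ parameters. Suppose that its pathwise gradient is bounded and Lipschitz, that the loss and the gradient have a bounded joint density, and that the distribution function has positive slope at the VaR. We construct an estimator that uses $O(n)$ simulation runs and has mean absolute error $O(n^{-1/2+1/(d+1)})$, averaged over the parameter cube. At a fixed confidence level, this rate is minimax optimal. Estimators that observe the loss and its gradient only at the parameter value of interest cannot beat $n^{-1/3}$ in any dimension. Up to logarithms, the upper bound extends to kinked losses under a density condition on the kinks, and to nonsmooth convex losses when the error is also averaged over the confidence level.

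*Key words:* simulation; quantile sensitivity; perturbation analysis; common random numbers; minimax rate

## 1. Introduction

Let $L(\theta)$ be a simulated loss with parameter vector $\theta$ and pathwise gradient $D(\theta)$. Denote its VaR and CVaR at level $\alpha$ by $v_\alpha(\theta)$ and $c_\alpha(\theta)$. Under regularity conditions, Hong (2009) and Hong and Liu (2009) show, respectively, that

$$\nabla v_\alpha=\mathrm E[D\mid L=v_\alpha],\qquad \nabla c_\alpha=\mathrm E[D\mid L\ge v_\alpha].$$

The second expression is estimated at the rate $n^{-1/2}$ by averaging over the tail. The first conditions on a null event and is much harder to estimate. It also matters for CVaR, because it enters the asymptotic variance and the confidence intervals of Hong and Liu (2009).

Existing estimators of $\nabla v_\alpha$ fall mainly into two groups. The first treats the simulator as a black box. It contains the batching estimator of Hong (2009), whose rate is at best $n^{-1/3}$, and the kernel estimators of Gouriéroux et al. (2000) and Liu and Hong (2009), whose rate is $n^{-2/5}$. These rates assume smoothness of the loss density and of $y\mapsto\mathrm E[D\mid L=y]$, which is hard to verify in a complex model. The recent recursive estimators of Cao et al. (2026) are also analyzed under regularity conditions.

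The second group attains $n^{-1/2}$ by using analytical knowledge of the model. It contains conditional Monte Carlo (Fu et al. 2009) and the generalized likelihood ratio method (Peng et al. 2018, Glynn et al. 2021).

In this paper, we ask how well one can do with neither smooth densities nor analytical knowledge. We assume that $\theta$ has $d\ge4$ components, that $D$ is bounded, that $(L,D)$ has a bounded but otherwise arbitrary density, and that the distribution function has positive slope at the VaR. No uniform rate is then possible at a prescribed $\theta$, so we average the error over $\theta$. For Lipschitz pathwise gradients and a fixed level, we prove that the minimax rate is

$$n^{-1/2+1/(d+1)}.$$

This is faster than $n^{-1/3}$ when $d\ge6$ and faster than $n^{-2/5}$ when $d\ge10$. With 99 parameters it is $n^{-0.49}$. We also prove that no estimator based only on observations of $(L(\theta),D(\theta))$ can beat $n^{-1/3}$. Thus, for $d\ge6$, no choice of kernel, bandwidth, or batch size attains the optimal rate.

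Our estimator reruns replications, with common random numbers, at rounded values of $\theta$, and extrapolates back to $\theta$ along the tangent plane of each path. The extrapolated loss is close to the true loss. Its distribution, however, has almost no fine structure for most $\theta$, because paths with different slopes have drifted apart. Its fine-scale kernel terms therefore have means close to zero and serve as control variates.

Several ideas come from elsewhere. The smoothing of affine families in Lemma 3.1 is a localized form of the principle behind projection theorems (Falconer 1982, Peres and Schlag 2000) and velocity averaging (Golse et al. 1988, DiPerna and Lions 1989). Fournier and Printems (2010) derive regularity of a law by comparing it with a nearby smoother one. Telescoping sums are standard in multilevel Monte Carlo; see Giles et al. (2015) for densities. Glasserman et al. (2000) reduce variance with Taylor approximations in the risk factors, whose laws are known. We expand in the parameters, and the law of our approximation is never computed. To our knowledge, the estimator, its rate, and the two lower bounds are new.

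Section 2 states the assumptions. Section 3 proves the sensitivity formula and the regularity that we need. Section 4 analyzes the estimator and gives two consequences for CVaR. Section 5 proves the lower bounds, and §6 concludes.

## 2. Background and Assumptions

Let $\Theta=[0,1)^d$ with $d\ge4$, and let $F_\theta$ be the distribution function of $L(\theta)$. Fix a probability measure $\nu$ on the confidence levels, and write

$$\langle g\rangle=\int\!\!\int_\Theta g(\theta,\alpha)\,d\theta\,\nu(d\alpha).$$

The main case is a point mass at a single level. We abbreviate $v_\alpha(\theta)$ to $v$.

**Assumption 1.** *Every path of $L$ is Lipschitz on $\Theta$. The field $D$ is jointly measurable, satisfies $|D|\le K$, and on every path equals $\nabla L$ for almost every $\theta$.*

**Assumption 2.** *For every $\theta$, the vector $(L(\theta),D(\theta))$ has a density on $\mathbb R^{d+1}$ bounded by $M$.*

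**Assumption 3.** *For some $\kappa>0$, the support of $\nu$ lies in $[\kappa,1-\kappa]$, and $|F_\theta(v_\alpha(\theta)+z)-\alpha|\ge\kappa|z|$ for all $\theta$, all $\alpha$ in that support, and all $|z|\le\kappa$.*

These assumptions imply that $L$ and $v_\alpha$ are $K$-Lipschitz, that $L(\theta)$ has a uniformly bounded density, and that $F_\theta(v)=\alpha$. Assumption 2 holds, for example, if $L(\theta)=Y+X^\top\theta+G(\theta,\zeta)$ and $(Y,X)$ has a uniformly bounded conditional density given $\zeta$. That density may be discontinuous and need not be known.

We call the numbers $1,\frac12,\frac14,\ldots$ *dyadic*. For dyadic $\ell$, partition $\Theta$ into cubes of side $\ell$. Let $Q_\ell(\theta)$ be the cube containing $\theta$, and let $[\theta]_\ell$ be its center. Define

$$T_\ell(\theta)=L([\theta]_\ell)+D([\theta]_\ell)^\top(\theta-[\theta]_\ell),\qquad \omega_\ell(\theta)=\sup_{\theta',\theta''\in Q_\ell(\theta)}|D(\theta')-D(\theta'')|.$$

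We take $\omega_\ell$ to be measurable. By Assumption 1,

$$|L(\theta)-T_\ell(\theta)|\le\sqrt d\,\ell\,\omega_\ell(\theta).\tag{1}$$

We use one of two assumptions on the curvature of the paths.

**Assumption 4.** *For all dyadic $\ell$, all $h>0$, and all $z\in\mathbb R$,*
$$\big\langle\mathrm E[\omega_\ell(\theta)1_{\{|L(\theta)-v-z|\le h\}}]\big\rangle\le H\ell h.$$

**Assumption 4′.** *Every path of $D$ is $H$-Lipschitz.*

**Proposition 2.1.** *Suppose that Assumptions 1 and 2 hold. Then Assumption 4 holds, with a suitable constant, in each of the following cases.*

*(a) Assumption 4′ holds.*

*(b) There are finitely many uniformly Lipschitz random functions $G_i$ such that the pairs $(L(\theta),G_i(\theta))$ have uniformly bounded densities, and $D$ is uniformly Lipschitz on each cube on which no $G_i$ vanishes.*

*(c) The paths are convex, $D(\theta)$ is a subgradient, and $\nu$ has a bounded density.*

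*Proof.* In case (a), $\omega_\ell\le C\ell$. In case (b), $\omega_\ell(\theta)\le C\ell+2K\sum_i1_{\{|G_i(\theta)|\le C\ell\}}$. The density bounds give the conclusion in both cases.

In case (c), extend each path to $\mathbb R^d$ as the supremum of its tangent planes. Take a cube $Q$ with side $\ell$ and center $\theta^\circ$, and let $g\ge0$ be $L$ minus its tangent plane at $\theta^\circ$. Let $3Q$ be the concentric cube of side $3\ell$. Convexity gives $\ell|D(\theta)-D(\theta^\circ)|\le\sup_{3Q}g$ for $\theta\in Q$. Because $3Q$ lies in the convex hull of the points $\theta^\circ\pm2d\ell e_i$,

$$\omega_\ell\le\frac2\ell\sum_{i=1}^d\big[L(\theta^\circ+2d\ell e_i)-2L(\theta^\circ)+L(\theta^\circ-2d\ell e_i)\big]\quad\text{on }Q.$$

Along a row of cubes in direction $e_i$, the $i$th bracket telescopes to at most $8d^2K\ell$. There are $\ell^{1-d}$ such rows, so $\int_\Theta\omega_\ell\,d\theta\le C\ell$. Finally, the levels for which $v_\alpha(\theta)$ lies in a given interval of length $2h$ have $\nu$-measure at most $Ch$. Integrating first over $\alpha$ proves the claim. □

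In §§3 and 4, $C$ and $\gamma$ denote positive constants that depend only on $d$, the constants in the assumptions, and the kernel. We set

$$\beta=\frac{d-1}{d+1},\qquad\text{so that}\qquad n^{-\beta/2}=n^{-1/2+1/(d+1)}.$$

## 3. A Closed-Form Expression of VaR Sensitivity

Fix a smooth even function $k$, supported in $[-\frac12,\frac12]$, with $\int k=1$ and vanishing moments of orders $1,\ldots,d+1$. For any function $\varphi$, write $\varphi_h(x)=\varphi(x/h)/h$. Let $\psi=k-k_2$, so that $\psi_h=k_h-k_{2h}$.

In this section, $\varphi$ denotes $\psi$ or one of its derivatives, and constants may depend on $\varphi$. Each such function is supported in $[-1,1]$ and has vanishing moments of orders $0,\ldots,d+1$. We first consider affine paths.

**Lemma 3.1.** *Let $Q$ be a cube with side $\ell$ and center $\theta^\circ$, let $\lambda\ge1$, and put $h=\ell/\lambda$. Let $Y\in\mathbb R$ and $X\in\mathbb R^d$ be random with $|X|\le K$, and let $W$ be a bounded random vector. Suppose that*

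$$\Pr\{W\ne0,\ |Y-y|\le h,\ |X-x|\le1/\lambda\}\le Ch\lambda^{-d}\quad\text{for all }y,x.\tag{2}$$

*Then, for every $K$-Lipschitz function $y(\cdot)$,*

$$\frac1{\ell^d}\int_Q\Big|\mathrm E\big[W\varphi_h(Y+X^\top(\theta-\theta^\circ)-y(\theta))\big]\Big|^2d\theta\le\frac{C\lambda^{1-d}}{\ell}\,\mathrm E\big[|W|^21_{\{|Y-y(\theta^\circ)|\le C\ell\}}\big].$$

*Proof.* Only outcomes with $|Y-y(\theta^\circ)|\le(1+K\sqrt d)\ell$ contribute to the left side. Absorb this indicator into $W$, and let

$$S(\theta,y)=\mathrm E[W\varphi_h(Y+X^\top(\theta-\theta^\circ)-y)].$$

Because $S$ is smooth and compactly supported in $y$,

$$\sup_y|S|^2\le h^{-1}\int\big(|S|^2+|h\partial_yS|^2\big)\,dy.\tag{3}$$

Choose a smooth $\chi\ge0$ that equals one on $[-\frac12,\frac12]^d$ and vanishes outside $[-1,1]^d$. Define

$$\Phi(a)=\int\varphi(a+x)\varphi(x)\,dx,\qquad I(a,b)=\int\chi(u)\Phi(a+b^\top u)\,du.$$

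If $(\tilde W,\tilde Y,\tilde X)$ is an independent copy of $(W,Y,X)$, then

$$\frac1{\ell^d}\int_Q\int|S|^2dy\,d\theta\le\frac1h\,\mathrm E\Big[W^\top\tilde W\,I\Big(\frac{Y-\tilde Y}h,\lambda(X-\tilde X)\Big)\Big].\tag{4}$$

The moments of $\Phi$ up to order $d+1$ vanish, so $\Phi$ is the $(d+2)$nd derivative of a smooth function supported in $[-2,2]$. Integration by parts in the direction of $b$ gives $|I(a,b)|\le C(1+|b|)^{-d-2}$. Also, $I(a,b)=0$ if $|a|>2+\sqrt d\,|b|$. Hence

$$|I(a,b)|\le C(1+|a|+|b|)^{-d-2},$$

which is summable over the unit cubes of $\mathbb R^{d+1}$.

On the event that both weights are nonzero, use $2|W||\tilde W|\le|W|^2+|\tilde W|^2$. By symmetry and Equation (2), the right side of Equation (4) is at most $C\lambda^{-d}\mathrm E|W|^2$. The same argument with $\varphi'$ applies to $h\partial_yS$. The result follows from Equation (3), because $h^{-1}=\lambda/\ell$. □

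We now return to the nonlinear loss. Let $\Lambda(x)=(1,x,xx^\top)$, regarded as a vector, and let $V(\theta)=\Lambda(D(\theta))$. The last component is needed only for Corollary 4.1. Fix $z\in\mathbb R$, put $y(\theta)=v_\alpha(\theta)+z$, and define

$$\xi_h=V(\theta)\varphi_h(L(\theta)-y(\theta)),\qquad \xi_{h,\ell}=V([\theta]_\ell)\varphi_h(T_\ell(\theta)-y(\theta)).$$

The next lemma shows that $\xi_{h,\ell}$ has a small mean and is close to $\xi_h$.

**Lemma 3.2.** *Suppose that Assumptions 1, 2, and 4 hold. Let $h\le\ell$ be dyadic, and let $\lambda=\ell/h$. Uniformly in $z$,*

$$\big\langle|\mathrm E\xi_{h,\ell}|^2\big\rangle\le C\lambda^{1-d},\tag{5}$$

$$\big\langle|\mathrm E\xi_{h,\ell}-\mathrm E\xi_{h,2\ell}|^2\big\rangle\le Ch\lambda^{3-d}\qquad(\ell\le\tfrac12),\tag{6}$$

$$\big\langle\mathrm E|\xi_h-\xi_{h,\ell}|^m\big\rangle\le Ch^{2-m}\lambda^2\log(2\lambda)\qquad(m=1,2).\tag{7}$$

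*If Assumption 4′ holds and $\lambda^2h\le1$, then also*

$$\mathrm E|\xi_h-\xi_{h,\ell}|^m\le Ch\lambda^{2m}\qquad(m=1,2).\tag{8}$$

*Proof.* For Equation (5), apply Lemma 3.1 on each cube, with $(Y,X,W)=(L,D,V)$ evaluated at the center. Assumption 2 gives Equation (2), and the expectation on the right side of the lemma is at most $C\ell$.

For Equation (6), fix a cube $Q$ of side $\ell$ with center $\theta^\circ$. Write $\omega=\omega_{2\ell}$, which is constant on the parent cube of $Q$. We split the expectation according to the size of $\omega$.

On $\{\lambda\omega>1\}$, apply Lemma 3.1 separately to $\xi_{h,\ell}$ on $Q$ and to $\xi_{h,2\ell}$ on the parent cube. Include the indicator of this event in the weights. They then satisfy $|W|^2\le C\lambda\omega$.

On $\{\lambda\omega\le1\}$, let $(Y_0,X_0)$ and $(Y_1,X_1)$ be the values at $\theta^\circ$ and the slopes of $T_\ell$ and $T_{2\ell}$. Let $(Y_\tau,X_\tau)$ interpolate them linearly. By Equation (1),

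$$|Y_1-Y_0|\le C\ell\omega\le Ch,\qquad|X_1-X_0|\le\omega\le1/\lambda.$$

Assumption 2 at $\theta^\circ$ therefore gives Equation (2) for $(Y_\tau,X_\tau)$ and any weight that vanishes off this event. Put $u=(\theta-\theta^\circ)/\ell$ and $A_\tau=Y_\tau+\ell X_\tau^\top u-y(\theta)$. Then

$$\xi_{h,2\ell}-\xi_{h,\ell}=\int_0^1\Big\{\frac{d\Lambda(X_\tau)}{d\tau}\varphi_h(A_\tau)+\Lambda(X_\tau)\Big[\frac{Y_1-Y_0}h+\lambda(X_1-X_0)^\top u\Big](\varphi')_h(A_\tau)\Big\}d\tau.$$

Apart from the bounded deterministic factors $u_i$, the integrand is a sum of $d+2$ terms of the form treated in Lemma 3.1. Their weights satisfy $|W|\le C\lambda\omega$, and hence again $|W|^2\le C\lambda\omega$.

In each of these applications, $|Y-y(\theta^\circ)|\le C\ell$ implies $|L(\theta)-y(\theta)|\le C\ell$ throughout the cube. Summing over cubes and integrating over $\tau$ and $\alpha$ bounds the left side of Equation (6) by

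$$C\lambda^{2-d}\ell^{-1}\big\langle\mathrm E[\omega_{2\ell}1_{\{|L-y|\le C\ell\}}]\big\rangle\le C\lambda^{2-d}\ell=Ch\lambda^{3-d}.$$

For the last two bounds, write $\omega=\omega_\ell$. By Equation (1),

$$|\xi_h-\xi_{h,\ell}|\le Ch^{-1}U,\qquad U=\min(1,\lambda\omega)\,1_{\{|L-y|\le Ch\max(1,\lambda\omega)\}}.$$

By Assumption 4, the event $\{\lambda\omega\le1\}$ contributes at most $C\lambda\ell h=C\ell^2$ to $\langle\mathrm EU\rangle$. For $a=2^i/\lambda$ with $i\ge0$, the event $\{a<\omega\le2a\}$ contributes at most

$$a^{-1}\big\langle\mathrm E[\omega1_{\{|L-y|\le C\ell a\}}]\big\rangle\le C\ell^2.$$

Because $\omega\le2K$, at most $C\log(2\lambda)$ of these events are nonempty. Together with $U^2\le U$, this proves Equation (7). Under Assumption 4′, $\lambda\omega\le C\lambda^2h\le C$. Thus $U\le C\lambda^2h\,1_{\{|L-y|\le Ch\}}$, which gives Equation (8). □

Let $\rho(h)=h^\beta\log(2/h)$ under Assumption 4, and let $\rho(h)=h^\beta$ under Assumption 4′. Define

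$$q_h(z)=\mathrm E[V(\theta)k_h(L(\theta)-v-z)].$$

The following theorem derives, in an average sense, the continuity that is usually assumed.

**Theorem 3.1.** *Suppose that Assumptions 1–3 and either Assumption 4 or 4′ hold. For each $z$, $q_h(z)$ converges along dyadic $h\downarrow0$ to a limit $q(z)$ for almost every $(\theta,\alpha)$, and*

$$\langle|q_h(z)-q(z)|\rangle\le C\rho(h),\qquad\langle|q(z)-q(0)|\rangle\le C\rho(|z|),\tag{9}$$

*where the second bound is for $0<|z|\le1$. Write $q(0)=(f,r,R)$. Then, almost everywhere,*

$$f\ge\kappa\qquad\text{and}\qquad\nabla v_\alpha(\theta)=r/f.$$

*Proof.* Let $\lambda_*$ be the largest power of two not exceeding $h^{-1/(d+1)}$. Write

$$\xi_h=(\xi_h-\xi_{h,\lambda_*h})+\sum_{\lambda_*h\le\ell\le1/2}(\xi_{h,\ell}-\xi_{h,2\ell})+\xi_{h,1},$$

where the sum is over dyadic $\ell$. By Equation (7) or (8), the first term contributes at most $C\rho(h)$ to $\langle|\mathrm E\xi_h|\rangle$. Because $d\ge4$, Equation (6) bounds the contribution of the sum by $Ch^{1/2}\lambda_*^{(3-d)/2}\le Ch^\beta$. Equation (5) bounds that of the last term by $Ch^{(d-1)/2}$. Therefore,

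$$\langle|\mathrm E\xi_h|\rangle\le C\rho(h).\tag{10}$$

For $\varphi=\psi$, we have $\mathrm E\xi_h=q_h(z)-q_{2h}(z)$. Summing Equation (10) gives the convergence and the first bound in Equation (9).

For $\varphi=\psi'$, Equation (10) gives $\langle|\partial_z(q_h-q_{2h})|\rangle\le C\rho(h)/h$. Because $q_1$ is Lipschitz in $z$ and $0<\beta<1$,

$$\langle|q(z)-q(0)|\rangle\le C|z|+C\sum_{h\text{ dyadic}}\min(1,|z|/h)\rho(h)\le C\rho(|z|).$$

By Lebesgue's differentiation theorem, for almost every $z$, $q(z)$ is the density at $v+z$ of the vector measure $\mathrm E[V1_{\{L\in\cdot\}}]$. The average of its first component over $[0,u]$ is thus $(F_\theta(v+u)-\alpha)/u$, which is at least $\kappa$ for small $u$. By Equation (9), this average converges in mean to $f$. Hence $f\ge\kappa$.

Finally, let $\bar k(x)=\int_{-\infty}^xk$. The function $\theta\mapsto\mathrm E\bar k((L-v)/h)$ converges uniformly to the constant $1-\alpha$. Its weak gradient is $\mathrm E[(D-\nabla v)k_h(L-v)]$. For $\nu$-almost every $\alpha$, this gradient converges in $L^1(\Theta)$ to $r-f\nabla v$, which must therefore vanish. □

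## 4. Estimation of VaR Sensitivity

Let $\lambda$ be the largest power of two with $\lambda^{d+1}\le n$. Put $J=\lceil\log_2n\rceil$ and $h_j=2^{-j}\lambda^{-2}$ for $0\le j\le J$. For $1\le j\le J$, let $\ell_j=\lambda_jh_j$, where we use one of two designs:

- Design A: $\lambda_j=\lambda$ and $n_j=n$.
- Design B: $\lambda_j=2^{\lfloor j/8\rfloor}\lambda$ and $n_j=\lceil2^{-j/4}n\rceil$.

Given $\theta$ and $\alpha$, the estimator is computed as follows.

1. Simulate $n$ replications at $\theta$, and let $\hat v$ be the $\lceil n\alpha\rceil$th smallest loss.
2. Simulate $n$ new replications at $\theta$. For each $j\ge1$, rerun the first $n_j$ of them at $[\theta]_{\ell_j}$ with the same random numbers, and form their extrapolations $T_{i,\ell_j}(\theta)$.
3. Compute $(\hat f,\hat r,\hat R)=\hat q(\hat v)$, where
$$\hat q(y)=\frac1n\sum_{i=1}^nV_i(\theta)k_{h_0}(L_i(\theta)-y)+\sum_{j=1}^J\frac1{n_j}\sum_{i=1}^{n_j}\Big[V_i(\theta)\psi_{h_j}(L_i(\theta)-y)-V_i([\theta]_{\ell_j})\psi_{h_j}(T_{i,\ell_j}(\theta)-y)\Big].$$
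4. Let $\hat g_n$ be the projection of $\hat r/\hat f$ onto the ball of radius $K$. If $\hat f\le0$, let $\hat g_n=0$.

A run is one evaluation of $(L,D)$ for one replication at one parameter value. Design A uses $O(n\log n)$ runs, and Design B uses at most $9n$.

### 4.1. Rate of Convergence

**Theorem 4.1.** *Suppose that Assumptions 1–3 hold. For all sufficiently large $n$,*

$$\big\langle\mathrm E|\hat g_n-\nabla v_\alpha(\theta)|\big\rangle\le C\varepsilon_n,$$

*where*

*(a) $\varepsilon_n=n^{-1/2+1/(d+1)}(\log n)^{3/2}$ under Assumption 4 with Design A;*

*(b) $\varepsilon_n=n^{-1/2+1/(d+1)}$ under Assumption 4′ with Design B.*

*Proof.* We first fix $z$ and take $\varphi=\psi$. The kernels telescope, so

$$\mathrm E\hat q(v+z)=q_{h_J}(z)-\sum_{j=1}^J\mathrm E\xi_{h_j,\ell_j}.$$

The first average in $\hat q$ has total variance at most $C/(nh_0)=C\lambda^2/n$. Equations (5) and (9), with the triangle and Cauchy–Schwarz inequalities, give

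$$\big\langle\mathrm E|\hat q(v+z)-q(z)|\big\rangle\le C\rho(h_J)+\frac{C\lambda}{\sqrt n}+\sum_{j=1}^J\Bigg[C\lambda_j^{(1-d)/2}+\bigg(\frac{\langle\mathrm E|\xi_{h_j}-\xi_{h_j,\ell_j}|^2\rangle}{n_j}\bigg)^{1/2}\Bigg].\tag{11}$$

Both $\lambda/\sqrt n$ and $\lambda^{(1-d)/2}$ are of order $n^{-\beta/2}$. The term $\rho(h_J)$ is smaller, because $h_J\le1/n$.

In case (a), Equation (7) bounds each bracket by $Cn^{-\beta/2}\sqrt{\log n}$. In case (b), $\lambda_j^2h_j\le1$, and Equation (8) bounds the second moment by $Ch_j\lambda_j^4\le C\lambda^22^{-j/2}$. The $j$th bracket is then at most $Cn^{-\beta/2}2^{-j/8}$. In both cases, the right side of Equation (11) is at most $C\varepsilon_n$, uniformly in $z$.

Next we account for $\hat v$. Let $m=\lceil n\alpha\rceil-1$. The density of $F_\theta(\hat v)$ at $u$ is $n\Pr\{\mathrm{Bin}(n-1,u)=m\}$. By Stirling's formula and Pinsker's inequality, this is at most

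$$C\sqrt n\exp\{-2(n-1)(u-m/(n-1))^2\}.$$

The bound on the density of $L$ and Assumption 3 now show that the density $p_n$ of $\hat v-v$ satisfies

$$p_n(z)\le C\sqrt n\,e^{-\gamma nz^2}\quad(|z|\le\kappa),\qquad\Pr\{|\hat v-v|>\kappa\}\le Ce^{-\gamma n},\tag{12}$$

uniformly in $\theta$ and $\alpha$. Moreover, $\hat v$ is independent of $\hat q$, $|\hat q|\le Cn^2$, and $|q|\le C$. By Equations (9), (11), and (12),

$$\big\langle\mathrm E|\hat q(\hat v)-q(0)|\big\rangle\le C\int_{-\kappa}^\kappa\sqrt n\,e^{-\gamma nz^2}[\varepsilon_n+\rho(|z|)]\,dz+Cn^2e^{-\gamma n}\le C\varepsilon_n.\tag{13}$$

It remains to take the ratio. If $|\hat f-f|\le\kappa/2$, Theorem 3.1 gives

$$|\hat g_n-\nabla v|\le\frac2\kappa\big(|\hat r-r|+K|\hat f-f|\big).$$

Otherwise, $|\hat g_n-\nabla v|\le2K\le(4K/\kappa)|\hat f-f|$. The theorem follows from Equation (13). □

**Remark 4.1.** Along $n=2,4,8,\ldots$, the series $\sum_n n^{\beta/2}(\log n)^{-3}|\hat g_n-\nabla v|$ has a finite averaged expectation. Hence, for almost every $(\theta,\alpha)$, the error along this sequence is $o(n^{-\beta/2}(\log n)^3)$ with probability one.

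**Remark 4.2.** The proofs use Assumption 2 only through the bound $\Pr\{|L-y|\le h,\ |D-x|\le w\}\le Chw^d$. Suppose that this bound holds with an exponent $s\in(3,d]$ instead. With the same kernel and $\lambda^{s+1}\asymp n$, the same proofs give Theorem 4.1 with $s$ in place of $d$. Thus the gradient need not have a full-dimensional distribution.

### 4.2. Consequences for CVaR

The same computation estimates the second-order sensitivities of CVaR.

**Corollary 4.1.** *Suppose that Assumptions 1–3 and 4′ hold. For $\nu$-almost every $\alpha$, the weak Hessian of $c_\alpha$ satisfies*

$$(1-\alpha)\nabla^2c_\alpha=\mathrm E[\nabla^2L\,1_{\{L\ge v\}}]+R-f\,\nabla v\nabla v^\top.$$

*If the replications in Step 2 also return $\nabla^2L_i(\theta)$, then under Design B*

$$\frac1{1-\alpha}\Big[\frac1n\sum_{i=1}^n\nabla^2L_i1_{\{L_i\ge\hat v\}}+\hat R-\hat f\hat g_n\hat g_n^\top\Big]$$

*estimates $\nabla^2c_\alpha$ with averaged mean absolute error $O(n^{-1/2+1/(d+1)})$.*

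*Proof.* Differentiating $c_\alpha=v+\mathrm E[L-v]^+/(1-\alpha)$ gives $(1-\alpha)\nabla c_\alpha=\mathrm E[D1_{\{L\ge v\}}]$ almost everywhere. The right side is the uniform limit of $\mathrm E[D\bar k((L-v)/h)]$, whose weak Jacobian is

$$\mathrm E[\nabla^2L\,\bar k((L-v)/h)]+\mathrm E[D(D-\nabla v)^\top k_h(L-v)].$$

By bounded convergence and Theorem 3.1, this converges in $L^1(\Theta)$ to the stated expression. The sample average has error $O(n^{-1/2})$, because $\nabla^2L$ is bounded and $\mathrm E|F_\theta(\hat v)-\alpha|=O(n^{-1/2})$. Equation (13) and Theorem 4.1 handle the other terms. □

Let $\bar Y_n=[n(1-\alpha)]^{-1}\sum_iD_i1_{\{L_i\ge\hat v\}}$ be the CVaR sensitivity estimator of Hong and Liu (2009), computed from the sample in Step 1. They prove a pointwise bias of $o(n^{-1/2})$ under continuity assumptions. On average over $\theta$, we obtain a smaller bias without those assumptions.

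**Corollary 4.2.** *Under Assumptions 1–4,*

$$\big\langle\big|\mathrm E\bar Y_n-\mathrm E[D\mid L\ge v]\big|\big\rangle=O(n^{-d/(d+1)}\log n).$$

*Proof.* Let $G(y)=\mathrm E[D1_{\{L\ge y\}}]$, and let $\tilde v$ be the $(\lceil n\alpha\rceil-1)$st smallest of $n-1$ independent losses. Leaving one observation out, as in Hong and Liu (2009, Equation (18)), gives $(1-\alpha)\mathrm E\bar Y_n=\mathrm EG(\tilde v)$. Because $r=f\nabla v$,

$$\big|G(v+z)-G(v)+(F_\theta(v+z)-\alpha)\nabla v\big|\le C\int_{-|z|}^{|z|}|q(u)-q(0)|\,du.$$

We have $|\mathrm EF_\theta(\tilde v)-\alpha|\le1/n$, and $\tilde v$ also satisfies Equation (12). By Equation (9), the averaged bias is at most $C/n+Cn^{-1/2}\rho(n^{-1/2})$. Finally, $(1+\beta)/2=d/(d+1)$. □

## 5. Lower Bounds

In this section, $\nu$ is a point mass at a given $\alpha\in(0,1)$. Let $\mathcal M$ be the class of models that satisfy Assumptions 1–3 and 4′, with $K,M,H$ sufficiently large and $\kappa$ sufficiently small in terms of $d$ and $\alpha$. Constants now depend only on $d$ and $\alpha$.

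Both constructions start from a variable $Y$ that is uniform on $[-\alpha B,(1-\alpha)B]$, where $B=(d+4)/\min(\alpha,1-\alpha)$. They use the standard hypercube and two-point arguments (see Tsybakov 2009).

### 5.1. Estimators That Observe Entire Paths

**Theorem 5.1.** *Every estimator $\hat g$ based on $n$ complete independent paths satisfies*

$$\sup_{\mathcal M}\int_\Theta\mathrm E|\hat g(\theta)-\nabla v_\alpha(\theta)|\,d\theta\ge\gamma\,n^{-1/2+1/(d+1)}.$$

*Proof.* Let $w=1/\lceil n^{1/(d+1)}\rceil$ and $h=w^2$. Take the following independent variables:

- $S$, uniform on $[1,2]$, and a fair sign $\sigma$;
- $X_2,\ldots,X_d$, uniform on the grid $\{(j-\frac12)w-\frac12:1\le j\le1/w\}$;
- $(a_i,b_i)$ for $2\le i\le d$, uniform on the unit disk.

Set $L(\theta)=S(Y+Z(\theta))$, where

$$Z(\theta)=\sigma\theta_1+\sum_{i=2}^d\Big[X_i\theta_i+\frac h{12d}\big(a_i\cos(\theta_i/w)+b_i\sin(\theta_i/w)\big)\Big].$$

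Then $|Z|\le d$ and $\mathrm EZ=0$. Because $h=w^2$, the first two derivatives of $L$ are uniformly bounded.

A *cell* $p$ consists of a value of $(\sigma,X)$ and an interval $[mh,(m+1)h)\subset[-d-2,d+2]$ for $Y$, where $m$ is an integer. Assign a sign $\epsilon_p$ to each cell, and fix a small $\eta\in(0,\frac12)$. On cell $p$, change the conditional density of $Y$, given the other variables, to

$$B^{-1}[1+\eta\epsilon_p\sin(2\pi y/h)].$$

Whatever the signs, each cell has probability $w^{d+1}/(2B)\le1/(2n)$.

We check Assumption 2. The coordinate $D_1=\sigma S$ has a bounded density. The variables $D_i/S$, $i\ge2$, are independent of each other and of $D_1$. Each is a grid variable plus $w/(12d)$ times a semicircle variable, so its density is at most $12d$. Given all the variables except $Y$, the density of $L$ is at most $2/B$. Thus the joint density is uniformly bounded.

Let $\phi(t)=\sin(2\pi t)1_{\{0\le t\le1\}}$, and let $\Phi(t)=\int_{-\infty}^t\phi$, which is supported in $[0,1]$. Put $f_0=\mathrm E[1/S]/B$. For $|y|\le1$,

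$$F_\theta(y)=\alpha+f_0y+\eta\sum_p\epsilon_pF_p(\theta,y),\qquad F_p(\theta,y)=\frac{w^{d-1}h}{2B}\,\mathrm E\Big[\Phi\Big(\frac{y/S-Z(\theta)}h-m\Big)\,\Big|\,\sigma,X\Big],$$

where $\sigma$, $X$, and $m$ are those of cell $p$. This function is continuously differentiable in $(\theta,y)$. It satisfies $|\partial_yF_\theta-f_0|\le\eta f_0$ and $|F_\theta(0)-\alpha|\le C\eta h$, and $\partial_{\theta_1}F_\theta$ is $(C\eta/h)$-Lipschitz in $y$. For small $\eta$, it follows that $|v|\le\frac12$ and that Assumption 3 holds. All these models therefore belong to $\mathcal M$.

Define

$$u_p=\partial_{\theta_1}F_p(\theta,0),\qquad U_0=h^{-1}\sum_p\epsilon_pF_p(\theta,0),\qquad U_1=\sum_p\epsilon_pu_p.$$

We have $|v|\le C\eta h|U_0|$ and $\partial_{\theta_1}v=-\partial_{\theta_1}F_\theta(v)/\partial_yF_\theta(v)$. The preceding bounds give

$$|f_0\,\partial_{\theta_1}v+\eta U_1|\le C\eta^2(|U_0|+|U_1|).\tag{14}$$

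Now draw the signs independently and fairly. The trigonometric part of $Z$ is at most $h/12$ in absolute value. For each $(\sigma,X)$, at most two cells therefore contribute to $U_0$ and $U_1$, with coefficients of size $O(w^{d-1})$. Hence

$$\mathrm EU_0^2\le Cw^{d-1},\qquad\mathrm EU_1^2=\sum_pu_p^2\le Cw^{d-1}.\tag{15}$$

If the fractional part of $-(\sigma\theta_1+\sum_iX_i\theta_i)/h$ lies in $[\frac16,\frac13]$, one of these cells has $|u_p|\ge w^{d-1}/(4B)$. This occurs for one sixth of the values of $\theta_1$. Consequently,

$$\int_\Theta\sum_pu_p^2\,d\theta\ge\gamma w^{d-1}.\tag{16}$$

Reveal to the estimator all the variables that generate the $n$ paths, and let $\mathcal U$ be the set of unvisited cells. Each cell lies in $\mathcal U$ with probability at least $\frac12$. Given the data, the signs in $\mathcal U$ are still independent and fair. For any estimator $\hat U$ of $U_1$, symmetry, Khintchine's inequality, and Equation (15) give

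$$\mathrm E|\hat U-U_1|\ge\mathrm E\Big|\sum_{p\in\mathcal U}\epsilon_pu_p\Big|\ge\gamma\,\mathrm E\Big(\sum_{p\in\mathcal U}u_p^2\Big)^{1/2}\ge\gamma w^{(1-d)/2}\sum_pu_p^2.$$

Take $\hat U=-f_0\hat g^{(1)}/\eta$, where $\hat g^{(1)}$ is the first coordinate of $\hat g$, and integrate over $\theta$. By Equations (14)–(16), the risk averaged over the signs is at least $(\gamma\eta-C\eta^2)w^{(d-1)/2}$. A sufficiently small fixed $\eta$ gives the result. □

Our estimator uses $2n$ paths. Theorems 4.1(b) and 5.1 therefore determine the minimax rate over $\mathcal M$ up to constants, whether cost is measured in paths or in runs.

### 5.2. Estimators That Simulate at One Parameter Value

**Theorem 5.2.** *Suppose that, for each $\theta$, the estimator $\hat g(\theta)$ uses only $n$ independent observations of $(L(\theta),D(\theta))$. Then*

$$\sup_{\mathcal M}\int_\Theta\mathrm E|\hat g(\theta)-\nabla v_\alpha(\theta)|\,d\theta\ge\gamma\,n^{-1/3}.$$

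*Proof.* Let $X$ be independent of $Y$, with density $p(x)=\prod_i\cos^2(\pi x_i/2)$ on $[-1,1]^d$. Take a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Consider the two losses

$$L^0(\theta)=Y+X^\top\theta,\qquad L^1(\theta)=G(\theta,L^0(\theta)),\qquad G(\theta,y)=y+h^2\sin(\theta_1/h)\chi(y/h).$$

The second derivatives of $G$ are uniformly bounded, and $\partial_yG=1+O(h)$. For small $h$, $G$ is increasing in $y$, so the two VaRs are $0$ and $h^2\sin(\theta_1/h)$.

At a fixed $\theta$, an observation from the second model is the image of one from the first under

$$(y,x)\mapsto(G,\ x\,\partial_yG+\nabla_\theta G).$$

This map is the identity outside the strip $|y|\le h$ and maps the strip onto itself. It moves bounded points by $O(h)$, and its Jacobian is $(\partial_yG)^{d+1}=1+O(h)$. Thus both models belong to $\mathcal M$.

On the strip, the first model has density $p(x)/B$, and $\sqrt p$ is Lipschitz. The square roots of the two densities therefore differ by $O(h)$ on a set of volume $O(h)$ and agree elsewhere. The squared Hellinger distance is $O(h^3)$.

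Take $h$ to be a small multiple of $n^{-1/3}$. The laws of the two samples are then within total variation distance $\frac12$. The two mean absolute errors at $\theta$ must sum to at least $h|\cos(\theta_1/h)|/2$. Integrating over $\theta$ completes the proof. □

**Remark 5.1.** The average over $\theta$ cannot be dropped from Theorem 4.1. Fix an interior point $\theta^*$, and let $L(\theta)=Y+X^\top(\theta-\theta^*)$ with $X$ and $Y$ as above. Replacing $X$ by $X+e_11_{\{|Y|\le\delta\}}$ keeps the model in $\mathcal M$ and changes $\nabla v_\alpha(\theta^*)$ by $e_1$. It changes the law of a path by only $O(\delta)$ in total variation. No estimator is therefore uniformly consistent at $\theta^*$.

## 6. Conclusions

We have considered losses with $d\ge4$ parameters, bounded Lipschitz pathwise gradients, a bounded joint density of loss and gradient, and positive slope at the VaR. At a fixed level, the optimal parameter-averaged error for VaR sensitivities is of order $n^{-1/2+1/(d+1)}$. Attaining it requires no smoothness or knowledge of any density. For $d\ge6$, it does require information beyond the loss and its gradient at one parameter value, and reruns with common random numbers supply that information.

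Our results concern rates. The constants depend on $d$, and we have not studied finite-sample performance. We have not shown that the logarithm in Theorem 4.1(a) is necessary, and we make no optimality claim when the error is also averaged over confidence levels.
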